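# Monotone reformulations of pseudomonotone bilevel equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study when a pseudomonotone equilibrium problem has the same solutions as a monotone one on every closed convex subset of its domain. For a bifunction with diagonal gradient $G$, this means that some positive multiple $\mu(x)G(x)$ is monotone. We construct such a multiplier for every quasiconvex function with Lipschitz gradient on a bounded open convex subset of a Hilbert space, provided that the gradient stays away from zero above each level higher than the infimum. In finite dimension, this covers every pseudoconvex function with locally Lipschitz gradient on relatively compact convex subdomains, even if no increasing transformation makes it convex. We also construct a multiplier for every affine pseudomonotone map on an open convex subset of $\mathbb R^d$. Tikhonov regularization and ergodic averaging thereby become available for bilevel problems of these types on bounded sets. Furthermore, we characterize the continuous pseudomonotone maps that admit a multiplier on an open convex subset of a separable Hilbert space. The two existence theorems fail for Hölder continuous gradients and for quadratic maps, respectively. Finally, a strongly pseudomonotone cubic map on a tetrahedron is not even a uniform limit of continuous maps admitting a multiplier.

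**MSC:** 47H05; 47J20; 90C26; 90C33

**Keywords:** Bilevel equilibrium problems; Pseudomonotone maps; Pseudoconvex functions; Convexification; Tikhonov regularization

## 1 Introduction

Let $U$ be a nonempty open convex subset of a real Hilbert space $H$, and let $C\subset U$ be nonempty, closed and convex. All bifunctions are real-valued on $U\times U$ and vanish on the diagonal. For a bifunction $g$, the equilibrium problem $EP(C,g)$ asks for $x^*\in C$ with

$$g(x^*,y)\ge 0\quad\text{for every } y\in C. \tag{1}$$

We write $\Omega$ for its solution set. Given a second bifunction $f$, the bilevel problem asks for $x^*\in\Omega$ with

$$f(x^*,y)\ge 0\quad\text{for every } y\in\Omega, \tag{2}$$

and we write $\Omega^*$ for the set of such points.

Much of the theory of problem (2) rests on monotonicity. In 2010, Moudafi [18] studied a proximal method for monotone bifunctions. Lampariello, Priori and Sagratella [15] and Samadi and Yousefian [20] combined regularization with averaging for variational inequalities that are merely monotone at both levels. Boţ, Chenchene, Csetnek and Hulett [3] recently obtained last-iterate rates for the lower level under a summability condition. These arguments add the two levels together, and addition does not preserve pseudomonotonicity. In 2018, Yuying, Dinh, Kim and Plubtieng [21] observed that the earlier methods do not cover a pseudomonotone $g$, and they designed two algorithms for that case with a strongly monotone $f$.

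Their observation concerns the bifunction as it is given. However, many different bifunctions define the same equilibrium problems, and the test problem of [21] is in fact monotone. This leads to the question studied here: *when can a pseudomonotone problem be replaced by an equivalent monotone one?* By Lemma 2.1, the question is whether the diagonal gradient of the bifunction has a monotone positive multiple.

The classical relative of this question is the convexification problem of de Finetti [6] and Fenchel [7]: given a quasiconvex $\phi$, find a strictly increasing $h$ such that $h\circ\phi$ is convex. On compact sets, this is possible for smooth functions without critical points whose level sets have nonzero Gaussian curvature [16]. It is impossible for a function as simple as $\phi=x_1/x_2$ on $\{x_2>0\}$; see [12] for the general theory. Yet $x_2^2\nabla\phi=(x_2,-x_1)$ is monotone. Our main theorem shows that this is a general phenomenon: once the rescaled field is not required to be a gradient, the curvature obstruction disappears.

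We prove the following results.

1. If $\phi$ is quasiconvex with $L$-Lipschitz gradient on a bounded $U$ and satisfies the slope condition (A2) below, then a field of the form $m(\phi)\nabla\phi/\|\nabla\phi\|^2$ is monotone and $2L$-Lipschitz (Theorem 3.1). In $\mathbb R^d$, the slope condition is automatic for pseudoconvex functions on relatively compact subdomains.
2. Every affine pseudomonotone map on an open convex subset of $\mathbb R^d$ becomes monotone after multiplication by a power or an exponential of an affine function (Theorem 3.3).
3. If $C$ is bounded and both levels are of these types, then all weak cluster points of the averages of a regularized extragradient method solve (2). Neither strong monotonicity nor weak continuity is assumed (Theorem 3.5).
4. For continuous pseudomonotone maps in a separable space, a multiplier exists if and only if certain products along chains are bounded (Theorem 4.1).
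5. The first result fails for gradients that are Hölder continuous of every order below one, and its multiplier must in general vary exponentially with $L$. The second fails in degree two. In $\mathbb R^3$, the failure can be stable under uniform perturbations and can exclude quasiconcave–quasiconvex reformulations as well (Theorems 4.2–4.4).

The closest earlier results known to us are the following. Equivalence of pseudomonotone operators up to positive multiples was studied by Hadjisavvas [9]. Bianchi, Hadjisavvas and Schaible [2] showed that a map $G$ on all of $\mathbb R^d$ with both $G$ and $-G$ pseudomonotone is a positive multiple of a skew-symmetric affine map. Affine pseudomonotone maps were analyzed by Gowda [8] and by Crouzeix and Schaible [5], and we use the Lorentz cone that appears in their theory. For finite sets of data, multipliers producing monotonicity occur in John's work on consumer theory [11]. To our knowledge, Theorems 3.1 and 3.3 have not appeared before.

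## 2 Preliminaries

A bifunction $g$ is *monotone* if $g(x,y)+g(y,x)\le0$ for all $x,y$. It is *pseudomonotone* if $g(x,y)\ge0$ implies $g(y,x)\le0$. A map $G:U\to H$ has one of these properties if the bifunction

$$g_G(x,y)=\langle G(x),y-x\rangle$$

has it. The map $G$ is *strongly pseudomonotone* if, for some $\beta>0$, the inequality $g_G(x,y)\ge0$ implies $g_G(y,x)\le-\beta\|x-y\|^2$. A differentiable function is *pseudoconvex* if $\langle\nabla\phi(x),y-x\rangle\ge0$ implies $\phi(y)\ge\phi(x)$. Such a function is quasiconvex, and its critical points are minimizers.

Two bifunctions $g$ and $k$ are *equivalent* if $EP(K,g)$ and $EP(K,k)$ have the same solutions for every closed convex $K\subset U$. Replacing $f$ and $g$ by equivalent bifunctions changes neither $\Omega$ nor, when $\Omega$ is closed and convex, $\Omega^*$.

We say that $g$ has *diagonal gradient* $G$ if each $g(x,\cdot)$ is convex and Gâteaux differentiable at $x$, with gradient $G(x)$. Then $g$ is equivalent to $g_G$. Since $g\ge g_G$, pseudomonotonicity of $g$ implies that of $G$.

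Finally, $G$ is *monotonizable* if $\mu G$ is monotone for some function $\mu:U\to(0,\infty)$. No regularity of $\mu$ is required.

**Lemma 2.1** *A map $G:U\to H$ is monotonizable if and only if $g_G$ is equivalent to a monotone bifunction $k$ that is convex and lower semicontinuous in its second variable.*

*Proof* If $\mu G$ is monotone, take $k=g_{\mu G}$. Conversely, let $k$ be given. Each $k(x,\cdot)$ is continuous on the open set $U$, so its subdifferential $\partial_2k(x,x)$ at $x$ is nonempty. Equivalence on segments shows that the directional derivative of $k(x,\cdot)$ at $x$ in a direction $h$ is negative exactly when $\langle G(x),h\rangle<0$.

If $G(x)=0$, then $0\in\partial_2k(x,x)$, and we put $T(x)=0$. Otherwise choose any $T(x)\in\partial_2k(x,x)$. Then $\langle G(x),h\rangle<0$ implies $\langle T(x),h\rangle<0$, so $T(x)$ is a positive multiple of $G(x)$. Since $g_T\le k$, the map $T$ is monotone. □

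**Remark 2.2** Monotonicity is exactly what is needed to tolerate arbitrary upper levels; compare [10]. Suppose that $T+F$ is pseudomonotone for every strongly monotone affine $F$. Taking $F(p)=\varepsilon(p-x)-T(x)$ and letting $\varepsilon\to0$ gives $\langle T(y)-T(x),y-x\rangle\ge0$.

We consider maps $G$ under one of the following conditions.

**Condition A** The set $U$ is bounded and $G=\nabla\phi$. We normalize $\inf_U\phi=0$, put $\Delta=\sup_U\phi$, and exclude the trivial case $\Delta=0$.

- (A1) $\phi$ is quasiconvex and $\nabla\phi$ is $L$-Lipschitz on $U$, with $L>0$.
- (A2) There is a nondecreasing $\gamma:(0,\Delta]\to(0,\infty)$ such that $\|\nabla\phi(x)\|\ge\gamma(\phi(x))$ whenever $\phi(x)>0$.

**Condition B** $H=\mathbb R^d$, and $G(x)=Mx+q$ is pseudomonotone on $U$.

For a symmetric operator $S$, we write $S(h,h')=\langle Sh,h'\rangle$. Both existence theorems rest on the next inequality.

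**Lemma 2.3** *Let $S$ be symmetric and positive semidefinite on $v^\perp$, and let $\langle v,e\rangle\ne0$. For every $h$, with $t=\langle v,h\rangle/\langle v,e\rangle$, we have*

$$S(h,h)-2tS(e,h)\ge -t^2S(e,e).$$

*Proof* The difference of the two sides is $S(h-te,h-te)$, and $h-te\in v^\perp$. □

The following is a version of a standard first-order test [4].

**Lemma 2.4** *Let $G$ be $C^1$ near a compact convex set $K\subset\mathbb R^d$. Suppose that $\langle DG(x)h,h\rangle>0$ whenever $x\in K$, $h\neq0$ and $\langle G(x),h\rangle=0$. Then $G$ is strongly pseudomonotone on $K$.*

*Proof* By compactness, there is $\beta>0$ such that $\langle DG(x)h,h\rangle\ge\beta$ whenever $x\in K$, $\|h\|=1$ and $|\langle G(x),h\rangle|\le\beta$. Along a segment in $K$, the function $\psi(r)=\langle G(x+rh),h\rangle$ therefore satisfies $\psi'\ge\beta$ wherever $|\psi|\le\beta$. If $\psi(0)\ge0$, it follows that

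$$\psi(r)\ge\beta\min\{r,1\}\ge\frac{\beta r}{\max\{1,\operatorname{diam}K\}}.$$

Multiplying by $r$ gives the claim. □

**Lemma 2.5** ([1, 19]) *Let $C$ be bounded, and let $\Phi:C\to H$ be monotone and $\Lambda$-Lipschitz.*

*(i) The solution set of $EP(C,g_\Phi)$ is nonempty, closed and convex. It consists of the points $x\in C$ with $\langle\Phi(p),x-p\rangle\le0$ for all $p\in C$. It is a singleton if $\Phi$ is strongly monotone.*

*(ii) Let $0<\lambda\le1/\Lambda$, $x\in C$, $y=P_C(x-\lambda\Phi(x))$ and $x^+=P_C(x-\lambda\Phi(y))$. Then*

$$2\lambda\langle\Phi(y),y-p\rangle\le\|x-p\|^2-\|x^+-p\|^2\quad\text{for all }p\in C.$$

## 3 Monotone reformulations of pseudoconvex and affine problems

In this section, we construct the multipliers and apply them to problem (2). The field $-\nabla\phi/\|\nabla\phi\|^2$ is the velocity of Moreau's sweeping process [17] driven by the sublevel sets of $\phi$. That process is nonexpansive between points on the same level. The point of the next theorem is that a function of the level alone suffices to handle points on different levels.

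**Theorem 3.1** *Let $G=\nabla\phi$ satisfy Condition A. Let $m:(0,\Delta]\to(0,\infty)$ be a $C^1$ function with*

$$m'(s)\ge \frac{L\,m(s)}{\gamma(s)^2}. \tag{3}$$

*Define*

$$T(x)=m(\phi(x))\frac{\nabla\phi(x)}{\|\nabla\phi(x)\|^2}\ \text{ if }\phi(x)>0,\qquad T(x)=0\ \text{ if }\phi(x)=0. \tag{4}$$

*Then $T$ is a positive multiple of $G$ and is monotone on $U$. Moreover, the function*

$$m(s)=L\int_0^s\exp\Big(-\int_r^\Delta\frac{L}{\gamma(u)^2}\,du\Big)\,dr \tag{5}$$

*satisfies (3), and for this choice $T$ is $2L$-Lipschitz on $U$.*

*Proof* Since $U$ is open, $\nabla\phi$ vanishes where $\phi=0$. Hence $T$ is a positive multiple of $G$. Fix distinct $x,y\in U$.

*Step 1: The segment $[x,y]$ contains a point $z$ with $\phi(z)=0$.* Quasiconvexity gives $\langle\nabla\phi(p),p-z\rangle\ge0$ for all $p\in U$. Taking $p=y$ and $p=x$, we obtain

$$\langle T(y),y-x\rangle\ge0\ge\langle T(x),y-x\rangle.$$

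In Steps 2 and 3, we assume that $\phi>0$ on $[x,y]$.

*Step 2: An estimate in finite dimension.* Let $E$ be a finite-dimensional subspace containing $x$ and $y$. The restriction of $\phi$ to $U\cap E$ has the $L$-Lipschitz gradient $v=P_E\nabla\phi$. Suppose that $v\ne0$ on $[x,y]$. Then

$$T_E=m(\phi)\,\frac{v}{\|v\|^2}$$

is locally Lipschitz near $[x,y]$ in $E$.

By Rademacher's theorem, $v$ is differentiable at almost every point $p$ of this neighborhood. At such a point, its derivative $S$ is symmetric and $\|S\|\le L$. If $h\perp v(p)$ and $S(h,h)<0$, then $\phi(p\pm\delta h)<\phi(p)$ for small $\delta>0$, contrary to quasiconvexity. Thus $S$ is positive semidefinite on $v(p)^\perp$.

Put $e=v/\|v\|$ and $t=\langle e,h\rangle$. Differentiation and Lemma 2.3 give

$$\begin{aligned}
\langle DT_E\,h,h\rangle&=m'(\phi)\,t^2+\frac{m(\phi)}{\|v\|^2}\big(S(h,h)-2tS(e,h)\big)\\
&\ge\Big(m'(\phi)-\frac{L\,m(\phi)}{\|v\|^2}\Big)t^2\ \ge\ -c_E\|h\|^2,
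\end{aligned}$$

where $c_E=\max\{0,\ Lm(\phi)/\|v\|^2-m'(\phi)\}$ is a continuous function. By Fubini's theorem, we may integrate this inequality along almost every small translate of $[x,y]$. Letting the translation tend to zero, we get

$$\langle T_E(y)-T_E(x),y-x\rangle\ge-\|y-x\|^2\max_{[x,y]}c_E. \tag{6}$$

*Step 3: Passage to $H$.* The set $\nabla\phi([x,y])$ is compact and does not contain $0$. Choose finite-dimensional subspaces $E_j$ containing $x$ and $y$ such that $P_{E_j}\nabla\phi\to\nabla\phi$ uniformly on $[x,y]$. Step 2 applies for large $j$. By (A2) and (3), we have $\max_{[x,y]}c_{E_j}\to0$. Hence (6) yields $\langle T(y)-T(x),y-x\rangle\ge0$. Together with Step 1, this proves monotonicity.

*Step 4: The Lipschitz estimate.* Let $m$ be given by (5), and put $k=L/\gamma^2$. Then $m$ is $C^1$ on $(0,\Delta]$ and $0<m'\le L$. Since $k$ is nonincreasing,

$$m'(r)\le m'(s)\,e^{-k(s)(s-r)}\quad\text{for }0<r\le s.$$

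Integrating in $r$ gives $m(s)\le m'(s)/k(s)$, which is (3). Where $\phi>0$, the multiplier $\mu=m(\phi)/\|\nabla\phi\|^2$ therefore satisfies $L\mu\le m'(\phi)\le L$.

The derivative of $w\mapsto w/\|w\|^2$ has norm $\|w\|^{-2}$. So the pointwise Lipschitz constant of $T$ on $\{\phi>0\}$ is at most $m'(\phi)+L\mu\le2L$. This settles the segments on which $\phi>0$. If $[x,y]$ contains a minimizer $z$, then $\mu\le1$ and $\nabla\phi(z)=0$ give

$$\|T(x)-T(y)\|\le\|\nabla\phi(x)\|+\|\nabla\phi(y)\|\le L\big(\|x-z\|+\|z-y\|\big)=L\|x-y\|.$$

The proof is complete. □

**Corollary 3.2** *Let $\phi$ be pseudoconvex with locally Lipschitz gradient on an open convex set $V\subset\mathbb R^d$. On every bounded open convex set $U$ with $\overline U\subset V$, some positive multiple of $\nabla\phi$ is monotone and Lipschitz.*

*Proof* We may assume that $\phi$ is not constant on $U$ and that $\inf_U\phi=0$. Condition (A1) holds by compactness. Put

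$$\gamma(s)=\min\{\|\nabla\phi(x)\|:\ x\in\overline U,\ \phi(x)\ge s\}.$$

Critical points are minimizers, so $\gamma(s)>0$ for $0<s\le\Delta$. Thus (A2) holds and Theorem 3.1 applies. □

We turn to affine maps, which need not be multiples of gradients.

**Theorem 3.3** *Let $G$ satisfy Condition B. Then $\mu G$ is monotone on $U$ for a multiplier of one of the forms*

$$\mu=e^{\ell}\qquad\text{or}\qquad\mu=\ell^{\,\beta}\ \ (\beta\in\mathbb R,\ \ell>0\text{ on }U),$$

*where $\ell$ is an affine function.*

*Proof* Put $S=(M+M^T)/2$. If $S$ is positive semidefinite, take $\mu=1$. Otherwise, fix $h_0$ with $S(h_0,h_0)<0$.

*Step 1: Reduction to a Lorentz form.* If $\langle G(x),h\rangle=0$, then pseudomonotonicity gives $0\le\langle G(x+th),th\rangle=t^2S(h,h)$ for small $t$. Hence

$$S\text{ is positive semidefinite on }G(x)^\perp\quad\text{for every }x\in U. \tag{7}$$

In particular, $\langle G(x),h_0\rangle$ never vanishes on $U$, and we may assume that it is positive.

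Let $Sh=0$. If $\langle G(x),h\rangle\ne0$ for some $x\in U$, then some vector $h_0-th$ lies in $G(x)^\perp$, which contradicts (7). Hence $\langle G(\cdot),h\rangle=0$ on $U$. This gives $M^Th=0$, and then $Mh=0$. So $G$ takes values in $(\ker S)^\perp$ and depends only on the projection of $x$ onto that space. We may therefore assume that $S$ is invertible.

By (7), $S$ has exactly one negative eigenvalue. Thus $\{h:S(h,h)\le0\}=K\cup(-K)$, where $K$ is a pointed closed convex cone with $h_0$ in its interior. By (7), $\langle G(x),\cdot\rangle$ has no zero in the interior of $K$. Consequently,

$$\langle G(x),h\rangle\ge0\quad\text{for all }x\in U,\ h\in K. \tag{8}$$

*Step 2: There are $e\in K\setminus\{0\}$ and $\kappa\in\mathbb R$ with $M^Te=\kappa Se$.* Put $B=S^{-1}M^T-I$. The matrix $SB=(M^T-M)/2$ is skew-symmetric. Hence $\exp(tB)$ preserves the form $S$ and, by continuity in $t$, the cone $K$.

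By Brouwer's theorem applied to a compact base of $K$, the matrix $\exp(B/n)$ has a unit eigenvector $e_n\in K$. Let $e$ be a cluster point of $\{e_n\}$. Since $n(\exp(B/n)-I)\to B$, the vector $e$ is an eigenvector of $B$. This proves the claim.

*Step 3: The multiplier.* Put $\ell(x)=\langle G(x),e\rangle$. Then $\nabla\ell=\kappa Se$, and $\ell\ge0$ on $U$ by (8). Since $U$ is open, there are two cases.

*Case 1: $\ell=0$ on $U$.* Then $e\in G(x)^\perp$ and $S(e,e)\le0$. By (7), $e$ minimizes the form $S$ on $G(x)^\perp$, so $Se$ is parallel to $G(x)$. Thus $G(x)=\lambda(x)Se$ for an affine function $\lambda$ without zeros on $U$. The map $|\lambda|^{-1}G$ is constant, hence monotone.

*Case 2: $\ell>0$ on $U$.* If $\kappa\ne0$, put $\mu=\ell^{-2/\kappa}$. If $\kappa=0$, then $\ell$ is constant, and we put $\mu(x)=\exp(-2\langle Se,x\rangle/\ell)$. In both situations,

$$\nabla\log\mu=-\frac{2Se}{\ell}.$$

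With $t=\langle G(x),h\rangle/\ell(x)$, Lemma 2.3 and (7) give

$$\mu^{-1}\langle D(\mu G)h,h\rangle=S(h,h)-2tS(e,h)\ge-t^2S(e,e)\ge0.$$

Therefore $\mu G$ is monotone on $U$. □

**Remark 3.4** Under Condition A, let $T$ be given by (4) and (5), and let $\lambda>0$. The resolvent $J=(I+\lambda T+N_C)^{-1}$ is single-valued and firmly nonexpansive on $H$. Its fixed points are the minimizers of $\phi$ on $C$. If $y=Jx$, $p\in C$ and $\phi(p)\le\phi(y)$, then

$$\langle x-y,p-y\rangle\le\lambda\langle T(y),p-y\rangle\le0.$$

So $Jx$ is the projection of $x$ onto $C\cap\{\phi\le\phi(Jx)\}$. The proximal map of a convex function has the same three properties, but here $\phi$ need not be convexifiable.

We now return to problem (2), with $C$ bounded. If the diagonal gradient of $g$ satisfies Condition A or B, let $T_g$ be the monotone map given by (4)–(5) or by Theorem 3.3. It is Lipschitz on $C$; under Condition B, this follows from compactness of $C\subset U$. Define $T_f$ in the same way. The next scheme and its estimates are known for monotone maps [20], and the preceding theorems make them applicable here.

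**Algorithm 1**

*Initialization:* Let $\Lambda>0$ bound the sum of the Lipschitz constants of $T_g$ and $T_f$ on $C$. Choose $x_1\in C$ and $0<\lambda\le1/\Lambda$, and set $n=1$.

*Step 1.* With $\Phi_n=T_g+n^{-1/2}T_f$, compute

$$y_n=P_C(x_n-\lambda\Phi_n(x_n)),\qquad x_{n+1}=P_C(x_n-\lambda\Phi_n(y_n)).$$

*Step 2.* Put $\bar y_n=(y_1+\dots+y_n)/n$. Increase $n$ by one and return to Step 1.

**Theorem 3.5** *Let $C$ be bounded. Let $g$ and $f$ have diagonal gradients $G$ and $F$, and let $G$ satisfy Condition A or B.*

*(i) Suppose that $F$ is strongly monotone and Lipschitz on $C$. For every $\varepsilon>0$, the variational inequality for $T_g+\varepsilon F$ on $C$ has a unique solution $x_\varepsilon$. As $\varepsilon\to0$, it converges strongly to the unique solution of (2).*

*(ii) Suppose that $F$ satisfies Condition A or B. Then every weak cluster point of the sequence $\{\bar y_n\}$ of Algorithm 1 belongs to $\Omega^*$.*

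*Proof* The bifunction $g$ is equivalent to $g_{T_g}$. By Lemma 2.5(i), $\Omega$ is nonempty, closed and convex.

(i) Lemma 2.5(i) gives the existence and uniqueness of $x_\varepsilon$ and of the solution $x^*$ of (2). For $p\in C$, monotonicity yields

$$\langle T_g(p),x_\varepsilon-p\rangle\le\varepsilon\langle F(x_\varepsilon),p-x_\varepsilon\rangle\to0.$$

Hence all weak cluster points of $x_\varepsilon$ lie in $\Omega$. Since $\langle T_g(x_\varepsilon),x_\varepsilon-x^*\rangle\ge0$, we have $\langle F(x_\varepsilon),x_\varepsilon-x^*\rangle\le0$. If $\beta$ is the modulus of strong monotonicity, then

$$\beta\|x_\varepsilon-x^*\|^2\le\langle F(x^*),x^*-x_\varepsilon\rangle.$$

The upper limit of the right side is nonpositive, so $x_\varepsilon\to x^*$.

(ii) Put $D=\operatorname{diam}C$ and $M_f=\sup_C\|T_f\|$. For $p\in C$, put $a_k=\|x_k-p\|^2$. By Lemma 2.5(ii),

$$\langle T_g(y_k),y_k-p\rangle+k^{-1/2}\langle T_f(y_k),y_k-p\rangle\le\frac{a_k-a_{k+1}}{2\lambda}. \tag{9}$$

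Summing and using the monotonicity of $T_g$, we obtain

$$\langle T_g(p),\bar y_n-p\rangle\le\frac{D^2}{2\lambda n}+\frac{2M_fD}{\sqrt n}\quad\text{for all }p\in C.$$

If $p\in\Omega$, the first term in (9) is nonnegative. Multiply (9) by $\sqrt k$, and use $\sum_{k\le n}\sqrt k\,(a_k-a_{k+1})\le D^2\sqrt n$ and the monotonicity of $T_f$. This gives

$$\langle T_f(p),\bar y_n-p\rangle\le\frac{D^2}{2\lambda\sqrt n}\quad\text{for all }p\in\Omega.$$

Lemma 2.5(i), applied on $C$ and then on $\Omega$, completes the proof. □

## 4 Problems without a monotone reformulation

In this section, we characterize monotonizable maps and show the limits of Theorems 3.1 and 3.3.

Let $G$ be pseudomonotone on $U$. Write $x\to y$ if $\langle G(x),y-x\rangle>0$. Then $\langle G(y),y-x\rangle>0$ as well, and we put

$$r(x,y)=\frac{\langle G(x),y-x\rangle}{\langle G(y),y-x\rangle}.$$

Let $R(x,y)$ be the supremum of $\prod_{i=1}^n r(x_{i-1},x_i)$ over all chains $x=x_0\to\dots\to x_n=y$. The chain with $n=0$ has product $1$, and $R(x,y)=0$ if there is no chain. The following criterion is a counterpart, for continuous maps, of the finite systems of inequalities in [11].

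**Theorem 4.1** *Let $H$ be separable, and let $G:U\to H$ be continuous and pseudomonotone. Then $G$ is monotonizable if and only if $R(x,y)<\infty$ for all $x,y\in U$.*

*Proof* If neither $x\to y$ nor $y\to x$, then every positive multiple of $G$ satisfies the monotonicity inequality at $x$ and $y$. Hence $\mu G$ is monotone if and only if

$$\mu(y)\ge r(x,y)\,\mu(x)\quad\text{whenever }x\to y. \tag{10}$$

This implies $R(x,y)\le\mu(y)/\mu(x)$, which proves necessity.

Conversely, let $R$ be finite. Concatenating chains gives $R(x,y)R(y,z)\le R(x,z)$, and therefore $R(x,x)=1$. Let $d_1,d_2,\dots$ be distinct points that are dense in $U$. We choose numbers $\nu_k>0$ successively so that $\nu_iR(d_i,d_j)\le\nu_j$ for all $i,j$. At stage $k$, we need

$$\max_{i<k}\nu_iR(d_i,d_k)\ \le\ \nu_k\ \le\ \min_{j<k}\frac{\nu_j}{R(d_k,d_j)},$$

where division by zero gives $+\infty$. The left side is finite and the right side is positive. They are correctly ordered because

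$$\nu_iR(d_i,d_k)R(d_k,d_j)\le\nu_iR(d_i,d_j)\le\nu_j.$$

No arrow starts or ends at a zero of $G$, and we put $\mu=1$ there. If $G(x)\neq0$, put $\mu(x)=\sup_i\nu_iR(d_i,x)$. The sets $\{p:p\to x\}$ and $\{p:x\to p\}$ are open, and for small $\delta>0$ they contain $x-\delta G(x)$ and $x+\delta G(x)$, respectively. Hence $d_i\to x\to d_j$ for some $i,j$, and

$$0<\mu(x)\le\frac{\nu_j}{R(x,d_j)}<\infty.$$

Inequality (10) follows by appending an arrow to a chain. □

We first show that Lipschitz continuity of the gradient is essential in Theorem 3.1. We also examine the size of the multiplier. If $\|\nabla\phi\|\ge\gamma_0>0$ on $U$, then $m(s)=\exp(Ls/\gamma_0^2)$ satisfies (3), and this function varies by the factor $\exp(L\Delta/\gamma_0^2)$. Exponential growth in $L$ cannot be avoided.

**Theorem 4.2** *Let $U=(-\frac32,\frac32)\times(-10,10)$. There are pseudoconvex functions $\phi_0,\phi_1,\phi_2,\dots$ on $U$, all satisfying $\frac47\le\|\nabla\phi_k\|\le5$, with the following properties.*

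*(i) The function $\phi_0$ is of class $C^{1,\alpha}$ for every $\alpha<1$, and $\nabla\phi_0$ is not monotonizable.*

*(ii) For $k\ge1$, the function $\phi_k$ is smooth and its gradient has Lipschitz constant $O(k)$. Every monotone positive multiple $T$ of $\nabla\phi_k$ satisfies*

$$\sup_U\|T\|\ge\tfrac12e^{2k/\pi}\inf_U\|T\|.$$

*Proof* Let $w\in C^1(\mathbb R)$ satisfy $|w|\le\frac12$ and $|w'|\le\frac12$. For $(a,b)\in U$, let $\phi(a,b)$ be the unique $t$ with $b=t+aw(t)$. Then

$$\nabla\phi=\frac{N}{1+aw'(t)},\qquad N=(-w(t),1),$$

which gives the stated bounds on $\|\nabla\phi\|$. The sublevel sets are intersections of $U$ with half-planes. Being quasiconvex without critical points, $\phi$ is pseudoconvex.

Suppose that $T=\nu N$ is monotone, with $\nu>0$. Write $\nu(a,t)$ for the value of $\nu$ at the point $(a,t+aw(t))$. For $t<t'$ and $D=(w(t')-w(t))/(t'-t)$, the monotonicity inequality reads

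$$\nu(a',t')(1+aD)\ge\nu(a,t)(1+a'D). \tag{11}$$

In particular, $\nu(a,\cdot)$ is nondecreasing.

Let $t_0<t_1<\cdots$ be points of $[0,5]$ such that the difference quotients $D_j$ of $w$ on $[t_{j-1},t_j]$ alternate in sign. Put $a_j=\operatorname{sgn}D_j$ and $a_0=-a_1$. By (11),

$$\frac{\nu(a_n,t_n)}{\nu(a_0,t_0)}\ge\prod_{j=1}^n\frac{1+|D_j|}{1-|D_j|}\ge\exp\Big(2\sum_{j=1}^n|D_j|\Big). \tag{12}$$

(i) Choose lengths $l_j=c/(j\log^2(j+1))$ with sum $1$, and put $t_0=0$ and $t_j=t_{j-1}+l_j$. Let $w(0)=0$, let $w'=0$ outside $[0,1)$, and let

$$w'(t)=\frac{(-1)^j}{2j}\sin\frac{\pi(t-t_{j-1})}{l_j}\quad\text{on }[t_{j-1},t_j].$$

The function $w'$ vanishes at every $t_j$, and $j^{-1}l_j^{-\alpha}$ is bounded for each $\alpha<1$. Hence $w$ and $\phi$ are of class $C^{1,\alpha}$. Here $D_j=(-1)^j/(\pi j)$, so the right side of (12) tends to infinity. This is impossible, because $\nu(a_n,t_n)\le\max\{\nu(-1,1),\nu(1,1)\}$.

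(ii) Take $w(t)=\sin(kt)/(2k)$ and $t_j=(j+\frac12)\pi/k$ for $0\le j\le k$. Since $|w''|\le k/2$, the gradient has Lipschitz constant $O(k)$. We have $|D_j|=1/\pi$ and $1\le\|N\|\le2$, so (12) gives the claim. □

Smooth maps can fail to be monotonizable because of closed chains. Let $G$ be $C^1$, pseudomonotone and monotonizable. Let $\sigma$ be a closed piecewise $C^1$ curve in $U$ with $\langle G(\sigma),\dot\sigma\rangle>0$ on each of its closed pieces. Fine inscribed polygons are closed chains, and (10) shows that their products are at most $1$. Taking logarithms and refining the polygons, we obtain

$$\oint\frac{\langle DG(\sigma)\dot\sigma,\dot\sigma\rangle}{\langle G(\sigma),\dot\sigma\rangle}\,dt\ge0. \tag{13}$$

**Theorem 4.3** *There is a polynomial map of degree two that is strongly pseudomonotone on a convex body in $\mathbb R^4$ and is not monotonizable on its interior.*

*Proof* Let $K=\{x:\ x_1^2+x_2^2\le\frac9{16},\ |x_3|\le10,\ \frac1{60}\le x_4\le2\}$. Put $G=\Theta+\varepsilon E$, where

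$$\Theta=(-x_2,\ x_1,\ 1,\ 0),\qquad E=\Big(x_4x_1,\ x_4x_2,\ -x_4x_3,\ x_4-\tfrac12(x_1^2+x_2^2-x_3^2)\Big).$$

Then $\langle DG\,h,h\rangle=\varepsilon Q(h)$, with

$$Q(h)=x_4(h_1^2+h_2^2-h_3^2)+h_4^2.$$

If $\langle\Theta,h\rangle=0$, then $h_3^2\le\frac9{16}(h_1^2+h_2^2)$, so $Q(h)>0$ for $h\ne0$. By compactness, the same holds on $G(x)^\perp$ for all $x\in K$ when $\varepsilon>0$ is small. Lemma 2.4 shows that $G$ is then strongly pseudomonotone on $K$.

Consider the closed curve in the interior of $K$ formed by the following four arcs. We compute the integral of $Q(\dot\sigma)/\langle\Theta,\dot\sigma\rangle$ on each.

1. On $(0,0,t,1)$, $0\le t\le8$, we have $\langle\Theta,\dot\sigma\rangle=1$ and $Q=-1$. The integral is $-8$.
2. On the segment to $(\frac12,0,9,\frac1{30})$, traversed in unit time, we have $\langle\Theta,\dot\sigma\rangle=1$ and $Q<1$. The integral is less than $1$.
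3. On $(\frac12\cos t,\frac12\sin t,9-\frac t8,\frac1{30})$, $0\le t\le80$, we have $\langle\Theta,\dot\sigma\rangle=\frac18$ and $Q=\frac1{128}$. The integral is $5$.
4. On the segment back to $(0,0,0,1)$, traversed in unit time, we again have $\langle\Theta,\dot\sigma\rangle=1$ and $Q<1$. The integral is less than $1$.

The total is less than $-1$. For small $\varepsilon$, we therefore have $\langle G,\dot\sigma\rangle>0$ along the curve, and the integral in (13) is negative. □

Krauss [14] showed that maximal monotone operators are represented by skew-symmetric concave–convex functions. One might hope that pseudomonotone maps are at least represented by quasiconcave–quasiconvex ones. Our last theorem rules this out in a form that is stable under perturbation. A related question about demand functions goes back to Kihlstrom, Mas-Colell and Sonnenschein [13]; our example lives on a bounded set, and we make no claim about that setting.

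Recall that $\psi$ is *semistrictly quasiconvex* if $\psi(p)<\psi(q)$ implies $\psi<\psi(q)$ on the open segment $(p,q)$. Convex functions have this property.

**Theorem 4.4** *There are a tetrahedron $K\subset\mathbb R^3$, a polynomial map $G$ of degree three that is strongly pseudomonotone on $K$, and $\eta>0$ with the following property. If $\tilde G$ is continuous on $U=\operatorname{int}K$ and $\sup_U\|\tilde G-G\|<\eta$, then:*

*(i) $\tilde G$ is not monotonizable;*

*(ii) $g_{\tilde G}$ is not equivalent to any pseudomonotone bifunction that is quasiconcave in its first variable and semistrictly quasiconvex in its second variable.*

*Proof* *Step 1: Construction.* Let $V$ be the open tetrahedron of points $(u,v,\tau)$ with $|u|<1-\tau$ and $|v|<\tau$. Put $s=u/(1-\tau)$ and $t=v/\tau$, and define

$$\Theta=(-v,u,0),\qquad W=\Big(u,\ v,\ \frac{u^2}{1-\tau}-\frac{v^2}{\tau}\Big),\qquad E=\Big(-u,\ -v,\ \tfrac32\tau-\tfrac34\Big).$$

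These maps extend continuously to $\overline V$. The field $W$ is an infinitesimal flex of a bipartite framework on two skew lines, of the kind familiar from Dixon's mechanism. Direct computation gives

$$\begin{aligned}
Q_W&:=\langle DW\,h,h\rangle=(h_1+sh_3)^2+(h_2-th_3)^2,\\
Q_E&:=\langle DE\,h,h\rangle=\tfrac32h_3^2-h_1^2-h_2^2,\\
\langle\Theta,h\rangle&=(1-\tau)sh_2-\tau th_1.
\end{aligned}$$

Regard these expressions as continuous functions on the compact set

$$Z=\{(s,t,\tau,h):\ |s|\le1,\ |t|\le1,\ 0\le\tau\le1,\ \|h\|=1\}.$$

If $Q_W=0$, then $h=h_3(-s,t,1)$ with $h_3\ne0$, and $\langle\Theta,h\rangle=st\,h_3$. If also $\langle\Theta,h\rangle=0$, then $st=0$, and so

$$Q_E=\big(\tfrac32-s^2-t^2\big)h_3^2>0.$$

By compactness, there are $A,\delta>0$ such that

$$Q_E+A\big(Q_W+\langle\Theta,h\rangle^2\big)\ge\delta\quad\text{on }Z.$$

Put $c=\sup_V\|AW+E\|$, choose $B>0$ with $Ac^2/B^2<\delta$, and let

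$$F_0=B\Theta+AW+E.$$

If $\|h\|=1$ and $\langle F_0,h\rangle=0$, then $|\langle\Theta,h\rangle|\le c/B$. Hence $\langle DF_0\,h,h\rangle=AQ_W+Q_E>0$. The cubic polynomial map $G=\tau(1-\tau)F_0$ inherits this property on $V$. By Lemma 2.4, it is strongly pseudomonotone on each compact convex subset of $V$.

*Step 2: Four strict inequalities.* Let $p_\pm=(\pm1,0,0)$ and $q_\pm=(0,\pm1,1)$, with midpoints $p=(0,0,0)$ and $q=(0,0,1)$. In the following products, $\Theta$ and $W$ contribute zero:

$$\langle F_0(p_\pm),q-p_\pm\rangle=\tfrac14,\qquad\langle F_0(q_\pm),p-q_\pm\rangle=\tfrac14.$$

Also $F_0(p)=(0,0,-\frac34)\ne0$.

Contract these six points slightly toward the barycenter of $V$, and keep their names. The midpoint relations and the strict inequalities persist. Choose a tetrahedron $K\subset V$ containing the six points in its interior. For sufficiently small $\eta$, every $\tilde G$ in the statement satisfies

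$$\langle\tilde G(p_\pm),q-p_\pm\rangle>0,\qquad\langle\tilde G(q_\pm),p-q_\pm\rangle>0,\qquad\tilde G(p)\ne0. \tag{14}$$

*Step 3: Proof of (i).* Let $T$ be any positive multiple of $\tilde G$. With $i,j$ ranging over $\{+,-\}$, (14) gives

$$\sum_{i,j}\langle T(p_i)-T(q_j),p_i-q_j\rangle=2\sum_i\langle T(p_i),p_i-q\rangle+2\sum_j\langle T(q_j),q_j-p\rangle<0.$$

Hence $T$ is not monotone.

*Step 4: Proof of (ii).* Suppose that $k$ is such a bifunction. For $q'$ near $q$, put $q'_\pm=q_\pm+q'-q$. By continuity, (14) holds with $q'$ and $q'_\pm$ in place of $q$ and $q_\pm$. Equivalence on the segments $[p_\pm,q']$ and $[q'_\pm,p]$ gives

$$k(p_\pm,q')\ge0,\qquad k(q'_\pm,p)\ge0.$$

Quasiconcavity yields $k(p,q')\ge0$ and $k(q',p)\ge0$. By pseudomonotonicity, $k(p,q')=0$.

Thus $k(p,\cdot)$ vanishes near $q$. If it were negative at some point $y\in U$, semistrict quasiconvexity would make it negative on $(y,q)$, a contradiction. Therefore $k(p,\cdot)\ge0$ on $U$. Equivalence on a small closed ball around $p$ now gives $\tilde G(p)=0$, contrary to (14). □

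## 5 Examples

We compute the reformulation for two standard families.

**Example 5.1** (Fractional programs) Let $U$ be bounded. Let $a\ge0$ be convex, let $b$ be concave with $0<b_0\le b\le b_1$, and suppose that both have Lipschitz gradients. Then $\phi=a/b$ is quasiconvex, and its gradient is Lipschitz with some constant $L>0$. Convexity of $a-\phi(x)b$ gives

$$b(x)\langle\nabla\phi(x),x-y\rangle\ge b(y)\big(\phi(x)-\phi(y)\big).$$

With $\phi_*=\inf_U\phi$, the function $\phi-\phi_*$ therefore satisfies (A2) with $\gamma(s)=b_0s/(b_1\operatorname{diam}U)$. For $c=L(b_1\operatorname{diam}U/b_0)^2$, the function $m(s)=e^{-c/s}$ satisfies (3). Hence

$$T=\exp\Big(-\frac{c}{\phi-\phi_*}\Big)\frac{\nabla\phi}{\|\nabla\phi\|^2},$$

extended by zero at minimizers, is monotone. This holds in any Hilbert space.

**Example 5.2** (Affine bifunctions) Let $g(x,y)=\langle Px+Qy+q,y-x\rangle$ on $\mathbb R^d$, with $Q$ symmetric and positive semidefinite. This family contains the test problem of [21]. The diagonal gradient is $(P+Q)x+q$. By Theorem 3.3, whenever $g$ is pseudomonotone on an open convex set, it is equivalent there to a monotone bifunction.

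For instance, $G(x)=(-x_2,2x_1)$ is not monotone on the open positive quadrant. In the notation of Theorem 3.3, we can take $e=(0,1)$, $\kappa=4$ and $\ell=2x_1$. Up to a constant, the multiplier is $x_1^{-1/2}$, and

$$x_1^{-1/2}G(x)=\big(-x_2/\sqrt{x_1},\ 2\sqrt{x_1}\big)$$

is the saddle operator of the convex–concave function $-2x_2\sqrt{x_1}$.

## 6 Conclusions

Two principal sources of pseudomonotone equilibrium problems have explicit monotone reformulations: pseudoconvex functions under Condition A, and affine maps on open convex subsets of $\mathbb R^d$. For these classes, the usual regularization of bilevel problems on bounded sets is valid after a rescaling.

This is a structural statement, and we do not claim that it yields faster algorithms. The first multiplier requires the infimum of the function and a lower bound on its slope, and it may have to vary exponentially. Moreover, some strongly pseudomonotone polynomial problems have no monotone reformulation, even after a small perturbation. For those problems, methods that use pseudomonotonicity directly, such as the ones in [21], cannot be replaced by an equivalent monotone formulation.
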